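\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\tH}{\tilde{\mathbf{H}}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RG}{\mathcal{R}_{\rm G}}
\newcommand{\RC}{\mathcal{R}_{\rm C}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Yachongka--Chou Theorem on Secret-Key Generation from Gaussian Identifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits secret-key generation from a scalar memoryless Gaussian identifier. The encoder sees the identifier without noise, while the decoder and an eavesdropper (Eve) see it through multi-antenna Gaussian channels whose states are known only to lie in finite sets. Yachongka and Chou determined the optimal secret-key, storage, and privacy-leakage rates of this system under weak secrecy, for both generated and chosen keys. We give a short proof of their theorem in full. One entropy comparison drives both the achievability and the converse, and we derive it from an orthogonal change of variables and the subadditivity of entropy. The proof needs no single-letterization, Fisher information, or discrete coding theorem, and it does not invoke the entropy power inequality. The only coding theorem it quotes is the direct part of the Gaussian rate-distortion theorem.
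\end{abstract}

\begin{IEEEkeywords}
Capacity region, compound channels, Gaussian sources, key generation, privacy leakage, subadditivity of entropy.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{} device can prove its identity with a key derived from a physical identifier, such as the response of a physical unclonable function. At enrollment, an encoder measures the identifier and publishes helper data. At authentication, a decoder combines the helper data with a noisy measurement to rebuild the key. The key is extracted from the identifier in the generated-secret (GS) model and is supplied from outside in the chosen-secret (CS) model.

An eavesdropper (Eve) reads the helper data and makes a measurement of her own. A good scheme therefore produces a long key that is hidden from Eve, stores little, and tells her little about the identifier. The capacity region records how far these goals can be met together.

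\subsection{Motivations}
Yachongka and Chou \cite[Th.~1]{yc} found the GS and CS capacity regions for a scalar Gaussian identifier with noiseless enrollment and uncertain multi-antenna channels. Their regions depend on just two numbers: the decoder's smallest signal-to-noise ratio (SNR) $a$ and Eve's largest SNR $b$. Moreover, every rate bound is built from the values at $a$ and $b$ of the function
\begin{align}
r_\alpha(s) \triangleq \frac12\log\frac{1/\alpha+s}{1+s},\quad s\ge0,\ 0<\alpha\le1. \label{r-def}
\end{align}
We look for a proof as simple as this answer. Its starting point is that $r_\alpha(s)$ is the entropy rate left in a good quantizer of distortion $\alpha$ after an observation of SNR $s$.

\subsection{Related Work}
Key agreement from correlated sources was studied in \cite{ac}, with limited communication in \cite{cn}, and with a privacy constraint in \cite{iw,lhp}. Watanabe and Oohama \cite{wo} solved the rate-limited problem for scalar Gaussian sources. Their converse applies the conditional entropy power inequality (EPI) to a single-letter bound. Yachongka, Yagi, and Oohama \cite{yyo} extended this approach to privacy leakage in the GS and CS models with known scalar channels. Rana, Chou, and Kwon \cite{rck} obtained the trade-off between key and communication rates for several Gaussian receivers and eavesdroppers, without a privacy constraint. These three works are the closest predecessors of \cite{yc}. They prove strong secrecy, which is not required in \cite{yc} or here.

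Our converse follows \cite{wo,yyo} in conditioning on Eve's observation first. The combination of a rotation with subadditivity also has a history. For two summands it is folklore, as recorded by Wang and Madiman \cite[Sect.~XI]{wm}. Madiman, Nayar, and Tkocz \cite{mnt} used it with Hadamard matrices to recover cases of an inequality of Hao and Jog \cite{hj}. Raising the SNR in small steps is the incremental-channel idea of Guo, Shamai, and Verd\'u \cite{gsv}.

Our code is assembled from classical parts. It applies Slepian--Wolf binning \cite{sw} after quantization, an architecture familiar from distributed compression \cite{wtv} and key generation \cite{cb,rck}. Secrecy is shown by Wyner's device of letting an assisted eavesdropper decode \cite{wyner}, which is also used in \cite{yc}. The CS model is handled by a one-time pad, as in \cite{iw,yc}.

\subsection{Main Challenges and Contributions}
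The difficulty in the converse is to relate the information that an arbitrary encoder output carries at two different SNRs. In \cite{yc}, this is done by single-letterizing with two auxiliary random variables, and then applying de Bruijn's identity and a conditional Fisher information inequality from \cite{eu}. The shortest alternative we know in the literature is the single-state route of \cite{wo,yyo}. It still needs single-letterization, and it imports the EPI, whose short proofs rest on estimation identities \cite{vg} or transport maps \cite{rioul}.

We work with the whole block and prove the required inequality directly. We rotate the identifier together with $m$ independent Gaussian vectors by an orthogonal matrix with a constant first column. All $m+1$ outputs are then equally noisy copies of the identifier, so subadditivity gives a sharp bound on the entropy of each.

The difficulty in the achievability is to control a continuous source in all channel states at once. In \cite{yc}, a discrete inner bound is proved by typicality, with an enhanced eavesdropper, and is then transferred to Gaussian sources by fine quantization. We observe instead that the rate and distortion of a good quantizer already determine its conditional entropy at every SNR. No joint typicality between codewords and observations is needed.

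In summary, the theorem is that of \cite{yc}, and our contribution is a proof with three parts:
\begin{itemize}
\item An elementary proof that a lower bound $r_\alpha(s)$ on the information rate at one SNR persists at all larger SNRs.
\item An achievability proof that applies one random labeling to any near-optimal quantizer.
\item One block-level converse that covers both models.
\end{itemize}

\subsection{Modeling Assumptions}
We keep the assumptions of \cite[Th.~1]{yc}. The identifier is scalar, Gaussian, and independent and identically distributed (i.i.d.), and enrollment is noiseless. The state sets are finite. The state is fixed over the block and unknown to the encoder and decoder. Secrecy and uniformity are measured per source symbol. The bounds for discrete sources in \cite{yc} are separate results, which we neither use nor reprove.

\subsection{Notation and Paper Organization}
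Logarithms are natural; another base only rescales all rates. We write $H$ for entropy, $h$ for differential entropy, and $\|\cdot\|$ for the Euclidean norm. Let
\begin{align}
\gamma_n(v)\triangleq\frac n2\log(2\pi e v).
\end{align}
This is the entropy of $\mathcal N(\mathbf 0,v\mathbf I_n)$. By the \emph{maximum-entropy bound} \cite[Ch.~8]{ct}, every random vector $V\in\mathbb R^n$ with $\mathbb E\|V\|^2\le nv$ has $h(V)\le\gamma_n(v)$.

Section~\ref{sec-problem} defines the two models, Section~\ref{sec-main} states the results, and Section~\ref{sec-conc} concludes. Appendix~\ref{app-prop} proves the entropy bounds, and Appendix~\ref{app-thm} proves the theorem.

\section{Problem Statement}\label{sec-problem}
The encoder observes $X^n$, whose symbols are i.i.d.\ $\mathcal N(0,\sigma_X^2)$ with $\sigma_X^2>0$. Let $\cK$ and $\cL$ be finite nonempty sets. In state $(k,l)\in\cK\times\cL$, the decoder and Eve observe the outputs $\Y_k^n$ and $\Z_l^n$ of the memoryless channels
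\begin{align}
\Y_k=\bH_kX+\mathbf N_k,\qquad \Z_l=\tH_lX+\tilde{\mathbf N}_l. \label{channels}
\end{align}
Here $\bH_k\in\mathbb R^{\Omega_Y}$, $\tH_l\in\mathbb R^{\Omega_Z}$, and each noise vector is standard Gaussian and independent of $X$. The two noises may be correlated with each other. Any centered Gaussian triple $(X,\Y_k,\Z_l)$ with non-singular covariance takes this form after each observation is regressed on $X$ and its residual is whitened. Define
\begin{align}
a\triangleq\sigma_X^2\min_{k}\|\bH_k\|^2,\qquad b\triangleq\sigma_X^2\max_{l}\|\tH_l\|^2,
\end{align}
and let $k^*$ and $l^*$ attain these extremes. We absorb $\sigma_X$ into the channel vectors and take $\sigma_X^2=1$ from now on.

\begin{Definition}[Codes]
A code has a finite key set $\cS$ and a finite helper-data set $\cJ$. In the GS model, the encoder computes $(J,S)=f(X^n)\in\cJ\times\cS$. In the CS model, $S$ is uniform on $\cS$ and independent of the identifier and the noises, and $J=f(X^n,S)$. In both models, the decoder outputs $\hat S_k=g(\Y_k^n,J)$. The maps $f$ and $g$ do not depend on the state.
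\end{Definition}

\begin{Definition}[Capacity regions]\label{def-ach}
A triple $(R_S,R_J,R_L)\in\mathbb R_+^3$ is achievable if, for every $\delta>0$ and all large $n$, some code satisfies
\begin{align}
\max_k\mathbb P\{\hat S_k\ne S\}&\le\delta, \label{c-err}\\
H(S)+n\delta\ge\log|\cS|&\ge n(R_S-\delta), \label{c-key}\\
\log|\cJ|&\le n(R_J+\delta), \label{c-sto}\\
\max_l I(S;J,\Z_l^n)&\le n\delta, \label{c-sec}\\
\max_l I(X^n;J|\Z_l^n)&\le n(R_L+\delta). \label{c-pri}
\end{align}
The closures of the sets of achievable triples in the GS and CS models are denoted by $\RG$ and $\RC$.
\end{Definition}

The first inequality in \eqref{c-key} is automatic in the CS model.

\section{Main Results}\label{sec-main}
We first state two entropy bounds and then the capacity theorem that follows from them.

\subsection{Entropy Bounds}
For $s\ge0$, let
\begin{align}
G_s^n\triangleq\sqrt s\,X^n+N^n,\qquad N^n\sim\mathcal N(\mathbf 0,\mathbf I_n),
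\end{align}
be a scalar observation of SNR $s$. A \emph{description} of $X^n$ is a finite-valued random variable $W$ such that $(W,X^n)$ is independent of all observation noises. In both models, $(S,J)$ is a description. Every description satisfies
\begin{align}
I(W;X^n|G_s^n)=H(W|G_s^n)-H(W|X^n). \label{info-ent}
\end{align}
The next lemma is the standard fact that only the SNR of an observation matters.

\begin{Lemma}\label{lem-snr}
Let $W$ be a description. Consider any conditional entropy or conditional mutual information among functions of $(W,X^n)$, given an observation. Its value is unchanged if
\begin{enumerate}
\item the output of a channel of the form \eqref{channels} with vector $\bH$ is replaced by $G_s^n$, where $s=\|\bH\|^2$; or
\item two scalar observations with SNRs $s$ and $t$ and independent noises are replaced by $G_{s+t}^n$.
\end{enumerate}
Consequently, if $A$ and $B$ are functions of $W$, then $H(A|B,G_s^n)$, $I(A;X^n|G_s^n)$, and $h(X^n|W,G_s^n)$ are non-increasing in $s$.
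\end{Lemma}
\begin{proof}
Multiply each output symbol by an orthogonal matrix with first row $\bH^\intercal/\sqrt s$, or by the identity if $s=0$. The first coordinates form an observation $G_s^n$. The other coordinates are pure noise, independent of $(W,X^n,G_s^n)$. This proves 1), and 2) is the case $\bH=(\sqrt s,\sqrt t)^\intercal$. Monotonicity follows from 2) and \eqref{info-ent}, because conditioning reduces entropy.
\end{proof}

\begin{Proposition}[Comparison of SNRs]\label{prop-comp}
Let $W$ be a description of $X^n$, $0<\alpha\le1$, and $0\le s\le s'$. If
\begin{align*}
I(W;X^n|G_s^n)\ge nr_\alpha(s),
\end{align*}
then $I(W;X^n|G_{s'}^n)\ge nr_\alpha(s')$.
\end{Proposition}
\begin{proof}
See Appendix~\ref{app-comp}.
\end{proof}

\begin{Remark}
Proposition~\ref{prop-comp} also follows from the conditional EPI with one Gaussian summand, so we do not claim it as a new inequality. The simplification lies in its proof.
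\end{Remark}

\begin{Proposition}[Good quantizers]\label{prop-quant}
Let $0<\alpha\le1$ and $\epsilon>0$. Suppose that $U=Q(X^p)$ takes values in a finite set $\mathcal U\subset\mathbb R^p$, with
\begin{align}
\log|\mathcal U|\le p\Big(\frac12\log\frac1\alpha+\epsilon\Big),\quad \mathbb E\|X^p-U\|^2\le p\alpha. \label{rd}
\end{align}
Then, for every $s\ge0$,
\begin{align}
r_\alpha(s)\le\frac1pH(U|G_s^p)\le r_\alpha(s)+\epsilon. \label{profile}
\end{align}
\end{Proposition}
\begin{proof}
See Appendix~\ref{app-quant}.
\end{proof}

For every $\alpha\in(0,1]$ and $\epsilon>0$, there are a block length $p$ and a measurable map $Q$ satisfying \eqref{rd}. This is the direct part of Shannon's rate-distortion theorem for the unit Gaussian source \cite[Ch.~10]{ct}, \cite[Ch.~3]{gk}, applied at a distortion slightly below $\alpha$.

\subsection{Capacity Regions}
\begin{Theorem}[Yachongka and Chou {\cite[Th.~1]{yc}}]\label{thm}
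Consider the model of Section~\ref{sec-problem}. If $a\ge b$, then
\begin{align}
\RG=\bigcup_{0<\alpha\le1}\big\{&(R_S,R_J,R_L)\in\mathbb R_+^3:\nonumber\\
&R_S\le r_\alpha(b)-r_\alpha(a),\nonumber\\
&R_J\ge r_\alpha(a),\ R_L\ge r_\alpha(a)\big\}, \label{reg-gs}\\
\RC=\bigcup_{0<\alpha\le1}\big\{&(R_S,R_J,R_L)\in\mathbb R_+^3:\nonumber\\
&R_S\le r_\alpha(b)-r_\alpha(a),\nonumber\\
&R_J\ge r_\alpha(b),\ R_L\ge r_\alpha(a)\big\}. \label{reg-cs}
\end{align}
If $a<b$, then $\RG=\RC=\{0\}\times\mathbb R_+^2$.
\end{Theorem}
\begin{proof}
The full argument is in Appendix~\ref{app-thm}. For the achievability, Proposition~\ref{prop-quant} shows that helper data of rate about $r_\alpha(a)$ let the decoder recover the quantized identifier in every state. Eve starts with uncertainty at least $r_\alpha(b)$, and the difference becomes the key. For the converse, we choose $\alpha$ so that $I(S,J;X^n|G_b^n)=nr_\alpha(b)$ and carry this value from $b$ to $a$ by Proposition~\ref{prop-comp}.
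\end{proof}

To match these regions with the expressions in \cite{yc}, note that $r_\alpha(s)=\frac12\log\frac{\alpha s+1}{\alpha(s+1)}$ and
\begin{align}
r_\alpha(b)-r_\alpha(a)=\frac12\log\frac{(a+1)(\alpha b+1)}{(\alpha a+1)(b+1)}. \label{diff}
\end{align}

\section{Concluding Remarks and Future Directions}\label{sec-conc}
We proved the GS and CS capacity regions for a scalar Gaussian identifier with noiseless enrollment, finitely many channel states, and weak secrecy. The proof also explains why no saddle-point analysis is needed. The converse looks only at the state $(k^*,l^*)$, and one quantizer satisfies \eqref{profile} at all SNRs simultaneously.

We have not treated noisy enrollment or vector identifiers, two extensions proposed in \cite{yc}. For a vector identifier, the SNR becomes a matrix and the observations are no longer totally ordered. It would be interesting to know how much of the rotation argument survives in that setting.

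\appendices
\section{Proof of Propositions \ref{prop-comp} and \ref{prop-quant}}\label{app-prop}
\subsection{Proof of Proposition \ref{prop-comp}}\label{app-comp}
The following lemma is the central step.

\begin{Lemma}\label{lem-rot}
Let $v>0$, and let $T$ be a random variable with $-\infty<h(X^n|T)\le\gamma_n(v)$. Let $V\sim\mathcal N(\mathbf 0,v\mathbf I_n)$ be independent of $(X^n,T)$. Then, for every integer $m\ge1$,
\begin{align}
h(X^n|T,X^n+\sqrt m\,V)\le\gamma_n\Big(\frac{mv}{m+1}\Big).
\end{align}
\end{Lemma}
\begin{proof}
Put $B\triangleq(X^n+\sqrt m\,V)/\sqrt{m+1}$. Let $V_1,\dots,V_m$ be i.i.d.\ copies of $V$, independent of $(X^n,T)$. Take an orthogonal matrix $(c_{ij})_{0\le i,j\le m}$ with $c_{i0}=1/\sqrt{m+1}$ for all $i$, and define
\begin{align*}
B_i\triangleq\frac{X^n}{\sqrt{m+1}}+\sum_{j=1}^mc_{ij}V_j,\qquad 0\le i\le m.
\end{align*}
Each row has unit norm, so $\sum_{j\ge1}c_{ij}^2=m/(m+1)$. Hence every pair $(B_i,T)$ has the same law as $(B,T)$. It follows that
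\begin{align}
(m+1)h(X^n|T)&\overset{\rm(a)}\le h(X^n,V_1,\dots,V_m|T)\nonumber\\
&\overset{\rm(b)}=h(B_0,\dots,B_m|T)\nonumber\\
&\overset{\rm(c)}\le(m+1)h(B|T), \label{rot}
\end{align}
where (a) uses independence and $h(V_j)=\gamma_n(v)\ge h(X^n|T)$, (b) holds because orthogonal maps preserve entropy, and (c) is subadditivity. All terms are finite, since $B$ has a finite second moment. The chain rule and \eqref{rot} now give
\begin{align*}
h(X^n|T,B)&=h(B|X^n,T)+h(X^n|T)-h(B|T)\\
&\le h(B|X^n,T)=\gamma_n\Big(\frac{mv}{m+1}\Big).\qedhere
\end{align*}
\end{proof}

Set $\beta\triangleq1/\alpha$ and $\eta(u)\triangleq h(X^n|W,G_u^n)$. Given $G_u^n$, the symbols of $X^n$ are independent Gaussians of variance $1/(1+u)$. Thus
\begin{align*}
\eta(u)=\gamma_n\Big(\frac1{1+u}\Big)-I(W;X^n|G_u^n),
\end{align*}
which is finite because $W$ is finite-valued. By \eqref{r-def}, the inequality $I(W;X^n|G_u^n)\ge nr_\alpha(u)$ is equivalent to
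\begin{align}
\eta(u)\le\gamma_n\Big(\frac1{\beta+u}\Big). \label{claim}
\end{align}

Fix $m\ge1$ and suppose that \eqref{claim} holds at $u$. Apply Lemma~\ref{lem-rot} with $T=(W,G_u^n)$ and $v=1/(\beta+u)$. The added observation has SNR $t=(\beta+u)/m$, and $mv/(m+1)=1/(\beta+u+t)$. By part 2) of Lemma~\ref{lem-snr}, \eqref{claim} therefore holds at $u+t$.

Starting from $u_0=s$, we obtain \eqref{claim} at all points $u_j$ given by $\beta+u_j=(1+1/m)^j(\beta+s)$. Let $u_j$ be the last of them that does not exceed $s'$. Since $\eta$ is non-increasing and $\beta+s'<(1+1/m)(\beta+u_j)$,
\begin{align*}
\eta(s')\le\eta(u_j)\le\gamma_n\Big(\frac{1+1/m}{\beta+s'}\Big).
\end{align*}
Letting $m\to\infty$ proves \eqref{claim} at $s'$. \qed

\subsection{Proof of Proposition \ref{prop-quant}}\label{app-quant}
By the maximum-entropy bound,
\begin{align*}
I(U;X^p)&=h(X^p)-h(X^p-U|U)\\
&\ge\gamma_p(1)-\gamma_p(\alpha)=p\,r_\alpha(0).
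\end{align*}
This is the hypothesis of Proposition~\ref{prop-comp} at SNR zero. Since $U$ is a function of $X^p$, we get
\begin{align*}
H(U|G_s^p)=I(U;X^p|G_s^p)\ge p\,r_\alpha(s).
\end{align*}
For the upper bound, note that $\mathbb E\|G_s^p-\sqrt s\,U\|^2\le p(1+\alpha s)$. The maximum-entropy bound then gives
\begin{align*}
H(U|G_s^p)&=H(U)+h(G_s^p|U)-h(G_s^p)\\
&\le p(r_\alpha(0)+\epsilon)+\gamma_p(1+\alpha s)-\gamma_p(1+s)\\
&=p(r_\alpha(s)+\epsilon),
\end{align*}
as required. \qed

\section{Proof of Theorem \ref{thm}}\label{app-thm}
\subsection{Achievability Proof}
A code with $|\cS|=|\cJ|=1$ achieves $\{0\}\times\mathbb R_+^2$, so assume $a\ge b$. Fix $\alpha\in(0,1]$ and $\delta>0$, and put $\epsilon\triangleq\delta/4$. Write $r$ for the function $r_\alpha$, which is non-negative and non-increasing. It suffices to achieve the corner points of the sets in \eqref{reg-gs} and \eqref{reg-cs}. We begin with the GS model.

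\smallskip
\noindent{\bf Encoding}: Fix a quantizer satisfying \eqref{rd}. Apply it to the first $q\triangleq\lfloor n/p\rfloor$ blocks of length $p$ in $X^n$, and call the result $M\triangleq(U_1,\dots,U_q)$. Choose
\begin{align}
|\cJ|=\big\lceil e^{n(r(a)+3\epsilon)}\big\rceil,\qquad|\cS|=\big\lceil e^{n(r(b)-r(a))}\big\rceil. \label{sizes}
\end{align}
Give each element of $\mathcal U^q$ an independent uniform label in $\cJ\times\cS$. The encoder outputs the label $(J,S)$ of $M$.

\smallskip
\noindent{\bf Decoding}: Consider a channel of SNR $s$. Let $P(u|y)$ be a fixed version of the conditional law of $U$ given one output block of this channel. To output blocks $y_1,\dots,y_q$, associate the list
\begin{align}
\Big\{(u_1,\dots,u_q):\prod_{i=1}^qP(u_i|y_i)\ge e^{-n(r(s)+2\epsilon)}\Big\}. \label{list}
\end{align}
The list has at most $e^{n(r(s)+2\epsilon)}$ members, since the products sum to one over $\mathcal U^q$. Suppose that the blocks $Y_1,\dots,Y_q$ do come from this channel. Then the variables $-\log P(U_i|Y_i)$ are i.i.d.\ and non-negative, with mean at most $p(r(s)+\epsilon)$ by Lemma~\ref{lem-snr} and \eqref{profile}. By the weak law of large numbers, the list contains $M$ with probability $1-o(1)$.

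The decoder forms the list for each $k\in\cK$ from the sequence it has received and takes the union. It thus needs no knowledge of the state, and any state-dependent whitening can be done separately for each list. If exactly one member of the union has first label $J$, the decoder outputs the second label of that member. Otherwise it outputs a fixed key.

\smallskip
{\em Analysis of Error Probability}: Every decoder state has SNR at least $a$, so the union has at most $|\cK|e^{n(r(a)+2\epsilon)}$ members. Each member other than $M$ has first label $J$ with probability $1/|\cJ|$. Averaged over the labeling, the error probability in each state is therefore at most $o(1)+|\cK|e^{-n\epsilon}$.

Consider also an observer who knows $(G_b^n,J,S)$ and searches the list for $G_b^n$ using both labels. Since $|\cJ||\cS|\ge e^{n(r(b)+3\epsilon)}$, this observer fails to find $M$ with average probability at most $o(1)+e^{-n\epsilon}$. For each $n$, fix a labeling for which the sum of these $|\cK|+1$ error probabilities is at most its average, which is $o(1)$. The code is now deterministic and satisfies \eqref{c-err} for large $n$.

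\smallskip
{\em Analysis of Uniformity and Secrecy Leakage}: As $\log|\mathcal U^q|=O(n)$, Fano's inequality for this observer gives $H(M|J,S,G_b^n)=o(n)$. For large $n$ and every $l$,
\begin{align}
H(S|J,\Z_l^n)&\overset{\rm(a)}\ge H(S|J,G_b^n)\nonumber\\
&\overset{\rm(b)}=H(M|G_b^n)-H(J|G_b^n)-H(M|J,S,G_b^n)\nonumber\\
&\overset{\rm(c)}\ge qp\,r(b)-\log|\cJ|-o(n)\nonumber\\
&\overset{\rm(d)}\ge\log|\cS|-n\delta, \label{equiv}
\end{align}
where (a) follows from Lemma~\ref{lem-snr}, (b) holds because $(J,S)$ is a function of $M$, (c) uses \eqref{profile} and the independence of the blocks, and (d) uses \eqref{sizes} and $qp>n-p$. Since $H(S|J,\Z_l^n)\le H(S)\le\log|\cS|$, the bound \eqref{equiv} yields both \eqref{c-sec} and \eqref{c-key}, with $R_S=r(b)-r(a)$.

\smallskip
{\em Analysis of Storage and Privacy-Leakage Rates}: For large $n$,
\begin{align*}
I(X^n;J|\Z_l^n)\le\log|\cJ|\le n(r(a)+\delta).
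\end{align*}
Thus \eqref{c-sto} and \eqref{c-pri} hold with $R_J=R_L=r(a)$, which completes the GS model.

\smallskip
{\em CS Model}: Let $S'$ be the chosen key, uniform on $\cS$. Run the code above and publish $(J,C)$, where $C\triangleq S'+S$ modulo $|\cS|$. The decoder subtracts its estimate of $S$ from $C$, so the error probability is unchanged. The storage is $\log(|\cJ||\cS|)\le n(r(b)+\delta)$ for large $n$. The variable $C$ is uniform and independent of $(X^n,J,\Z_l^n)$. Hence
\begin{align*}
I(X^n;J,C|\Z_l^n)&=I(X^n;J|\Z_l^n)\le n(r(a)+\delta),\\
I(S';J,C,\Z_l^n)&=I(S';C|J,\Z_l^n)\\
&=\log|\cS|-H(S|J,\Z_l^n)\le n\delta,
\end{align*}
where the second chain uses the independence of $S'$ from $(S,J,\Z_l^n)$ and then \eqref{equiv}. This achieves the corner point in \eqref{reg-cs}. \qed

\subsection{Converse Proof}
Let $(R_S,R_J,R_L)$ be achievable in either model. Take a sequence of codes satisfying Definition~\ref{def-ach} with $\delta\to0$ and $n\to\infty$. All asymptotic notation refers to this sequence. Put $W\triangleq(S,J)$ and $F(s)\triangleq I(W;X^n|G_s^n)$.

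Lemma~\ref{lem-snr} lets us condition on $G_a^n$ in place of $\Y_{k^*}^n$, and on $G_b^n$ in place of $\Z_{l^*}^n$. Thus
\begin{align}
H(S|J,G_a^n)&\le\log2+\delta\log|\cS|, \label{fano}\\
H(S|J,G_b^n)&\ge\log|\cS|-2n\delta,
\end{align}
where the first line follows from \eqref{c-err} and Fano's inequality, and the second from \eqref{c-key} and \eqref{c-sec}. Subtracting gives
\begin{align}
(1-\delta)\log|\cS|\le\Delta+o(n), \label{key-gap}
\end{align}
where $\Delta\triangleq H(S|J,G_b^n)-H(S|J,G_a^n)$.

If $a<b$, then $\Delta\le0$ by Lemma~\ref{lem-snr}, and so $R_S=0$. This settles that case.

Now let $a\ge b$. The map $\alpha\mapsto r_\alpha(b)$ sends $(0,1]$ onto $[0,\infty)$, and $F(b)$ is finite. For each code, we can therefore choose $\alpha\in(0,1]$ such that
\begin{align}
F(b)=nr_\alpha(b),\qquad F(a)\ge nr_\alpha(a), \label{two-points}
\end{align}
where the inequality follows from the equality by Proposition~\ref{prop-comp}.

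\smallskip
{\em Analysis of Secret-Key Rate}: We have
\begin{align*}
\Delta&\overset{\rm(a)}\le H(W|G_b^n)-H(W|G_a^n)\\
&\overset{\rm(b)}=F(b)-F(a)\overset{\rm(c)}\le n(r_\alpha(b)-r_\alpha(a)),
\end{align*}
where (a) uses the chain rule and $H(J|G_b^n)\ge H(J|G_a^n)$, (b) follows from \eqref{info-ent}, and (c) follows from \eqref{two-points}. By \eqref{diff}, the last expression is at most $\frac n2\log(1+a)$. Hence \eqref{key-gap} shows that $\log|\cS|=O(n)$, so the right-hand side of \eqref{fano} is $o(n)$. Combining \eqref{key-gap} with \eqref{c-key} gives
\begin{align}
R_S\le r_\alpha(b)-r_\alpha(a)+o(1). \label{out-key}
\end{align}

\smallskip
{\em Analysis of Storage and Privacy-Leakage Rates}: By \eqref{two-points} and the chain rule,
\begin{align}
nr_\alpha(a)&\le I(J;X^n|G_a^n)+H(S|J,G_a^n)\nonumber\\
&\overset{\rm(a)}\le I(J;X^n|G_b^n)+o(n)\nonumber\\
&\overset{\rm(b)}\le n\min\{R_J,R_L\}+o(n), \label{out-leak}
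\end{align}
where (a) uses Lemma~\ref{lem-snr} and \eqref{fano}, and (b) uses \eqref{c-pri}, together with \eqref{c-sto} and $I(J;X^n|G_b^n)\le\log|\cJ|$.

In the CS model, $S$ is independent of $(X^n,G_b^n)$, so $I(S;X^n|G_b^n)=0$. In that model we therefore also have
\begin{align}
nr_\alpha(b)=I(J;X^n|S,G_b^n)\le\log|\cJ|\le nR_J+o(n). \label{out-cs}
\end{align}

Finally, $r_\alpha(a)\to\infty$ as $\alpha\to0$, so \eqref{out-leak} keeps $\alpha$ bounded away from zero. Along a subsequence, $\alpha$ converges to a point of $(0,1]$. Passing to the limit in \eqref{out-key}--\eqref{out-cs} places $(R_S,R_J,R_L)$ in the right-hand side of \eqref{reg-gs} or \eqref{reg-cs}, according to the model. The same subsequence argument shows that these two sets are closed, so they contain $\RG$ and $\RC$, respectively. \qed

\end{document}
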